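\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry}
\newcommand{\prob}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\supp}{{\mathrm{supp}\,}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\independent}{\perp\!\!\!\perp}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\vskip\baselineskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Additive Noise Models under Arbitrary Codings:\\
The Direction is Identifiable, but Existence is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive noise models infer the causal direction between two discrete variables from the way their distributions shift. For categorical data this depends on the numbers that the analyst assigns to the categories. We ask what remains if every lossless assignment is allowed, including those that spread a category over several numbers. A binary variable can then always be made to look like an additive cause. From three values on this is impossible for almost all distributions, even approximately. We determine exactly which finitely supported integer models, and which cyclic models with generic noise, can be reversed by recoding. Our main result is that no algorithm decides whether a given table admits an additive noise model in some coding. This holds for integer and for cyclic noise, for a cause with three values and an effect with a fixed number of categories. The least residual dependence over all codings can nevertheless be approximated by linear programming, which gives a consistent inference rule.
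\end{abstract}

\section{Introduction}
Conditional independences do not tell us which of two dependent variables causes the other. Additive noise models (ANMs) break the symmetry by requiring
\[
Y=f(X)+N,\qquad N\independent X .
\]
\citet{Hoyer} show for real variables that such a model generically holds in at most one direction. \citet{Zhang} also allow an unknown invertible distortion of the effect, so that its scale of measurement no longer matters. \citet{PJS} introduce ANMs for discrete variables, with addition in $\Z$ (the {\it integer constraint}) or in $\Z/M\Z$ (the {\it cyclic constraint}), and prove identifiability results for both. \citet{Suzuki} continue the study of the cyclic case.

In these discrete models the numerical values are taken as given. For unordered categories, \citet{PJS} point out one special kind of noise that is additive under every cyclic ordering. Later work treats such data with other model classes. \citet{Ni} uses ordinal regression and optimizes over the order of the labels. \citet{FO} require the conditional distributions to be permutations of each other and prove generic identifiability. Their class contains every ANM with permuted labels, but it is not invariant under subdividing a category.

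Here we keep the additive model and ask: {\it given a table of probabilities, can the categories of $Y$ be coded by numbers, without loss of information, so that an ANM from $X$ to $Y$ holds?} The answer has three parts.

(I) If $X$ is binary, such a coding always exists. If $X$ has at least three values, it almost never does. Moreover, an ANM with finite support or with generic cyclic noise cannot be reversed by any coding, apart from explicit exceptions.

(II) Already for three values of $X$ the question is undecidable. The reason is that two shifts of the noise commute, so that a coding arranges the categories as tiles in the plane.

(III) Up to any positive tolerance the question can be answered by a linear program.

The closest earlier results come from two other areas. \citet{AV} show that every symmetric, non-trivial testing problem between two distributions is equivalent to a shift of a real-valued noise. Our statement on binary variables is an integer analogue of theirs. \citet{Pivato}, \citet{GKLS} and \citet{WN} use tilings to obtain undecidability results on the marginals of stationary random fields, and the box approximation behind (III) is adapted from this literature. In those problems the lattice and its neighbourhood structure are part of the input. In ours the input is a single table with three rows, and the lattice has to be forced by its likelihood ratios.

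Section 2 defines codings. Section 3 contains the identifiability results and Section 4 the undecidability theorem. Section 5 gives the approximation and the inference rule, and Section 6 concludes. All proofs are in the appendix.

\section{Additive Noise Models for Coded Variables}
Throughout, $X$ and $Y$ take values in finite sets $\X$ and $\Y$, and every value has positive probability. We write $P(y|x)=\prob(Y=y\,|\,X=x)$, call $P(\cdot|x)$ a {\it row} of the table, and put $k=\#\Y$. The group $G$ is $\Z$ or $\Z/M\Z$, where $M$ is arbitrary.

\subsection{Codings}
\begin{definition}
A {\rm coding} of $Y$ in $G$ consists of maps $\pi:G\to\Y$ and $\kappa:G\to[0,1]$ with $\sum_{z:\pi(z)=y}\kappa(z)=1$ for all $y$. Given $(X,Y)$, the coded variable $Z$ is drawn from $\pi^{-1}(Y)$ with probabilities $\kappa$. There is a {\rm coded ANM} from $X$ to $Y$ if some coding satisfies $Z=f(X)+N$ with $N\independent X$.
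\end{definition}
If $n$ denotes the distribution of $N$, the condition reads
\begin{equation}\label{eq:coded}
\kappa(z)\,P\big(\pi(z)\,|\,x\big)=n\big(z-f(x)\big)\qquad\forall z\in G,\ x\in\X .
\end{equation}

\begin{example}
The rows $\frac17(1,6)$ and $\frac17(4,3)$ are not permutations of each other. Splitting the second category in the ratio $1:2$ gives $\frac17(1,2,4)$ and $\frac17(4,1,2)$, which is an ANM in $\Z/3\Z$.
\end{example}

We also need to measure how well a coding does. Let $\X=\{0,\ldots,d\}$. For a coding and a function $f$, let $n_x$ be the distribution of the residual $Z-f(x)$ given $X=x$, and set
\[
\DM=\sum_{x=1}^d\|n_x-n_0\|_1,\qquad \delta_{X\to Y}=\inf \DM .
\]
The infimum runs over all $G$, all codings and all $f$. Any two residual distributions are within distance $\DM$ of each other. A coded ANM implies $\delta_{X\to Y}=0$.

\subsection{Relations}
Three remarks explain the definition.

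(1) We have $Y=\pi(Z)$ and $Z\independent X\,|\,Y$. Thus $Z$ and $Y$ carry the same information about $X$; they are equivalent experiments in the sense of \citet{Blackwell}. An analyst can produce $Z$ from the data without looking at $X$.

(2) Coding the regressor as well changes nothing, since it only duplicates rows.

(3) Without the requirement $Z\independent X\,|\,Y$, every table could be written as $Y=\pi(f(X)+N)$. One lets $N$ encode a list of one draw from each row and lets $\pi$ select the entry belonging to $X$.

\subsection{Unfolding a Coding into the Plane}\label{sec:unfold}
Consider three strictly positive rows, named $0,1,2$, and a solution of \eqref{eq:coded}. Put $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$, and let $\varphi:\Z^2\to G$ be the homomorphism with $\varphi(e_x)=f(0)-f(x)$. For $z_0$ with $\kappa(z_0)>0$ define
\[
\xi(u)=\pi\big(z_0+\varphi(u)\big),\qquad h(u)=n\big(z_0+\varphi(u)-f(0)\big).
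\]
Then \eqref{eq:coded} gives
\begin{equation}\label{eq:unfold}
h(u+e_x)=\kappa\big(z_0+\varphi(u)\big)\,P\big(\xi(u)\,|\,x\big),\qquad x=0,1,2 .
\end{equation}
These three numbers are all zero or all positive, so $0<h\le1$ everywhere. The ratio $h(u+e_1+e_2)/h(u)$ can be computed along two paths. Hence the labels $a=\xi(u)$, $b=\xi(u+e_1)$ and $c=\xi(u+e_2)$ obey the {\it matching rule}
\begin{equation}\label{eq:match}
P(a|1)\,P(b|2)\,P(c|0)=P(a|2)\,P(b|0)\,P(c|1).
\end{equation}

\section{Identifiability}
There are infinitely many codings, and one might fear that some coding always fits. This happens for two values, and it stops at three.

\subsection{Two Values and Three Values}
\begin{theorem}\label{thm:binary}
If $\#\X=2$, there is a coded ANM from $X$ to $Y$ with $G=\Z$.
\end{theorem}
The noise in the proof interleaves finitely many sequences with two geometric tails.

\begin{theorem}\label{thm:three}
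Suppose that three rows $0,1,2$ are strictly positive and not all equal, and that \eqref{eq:match} holds only for $a=b=c$. Then $\delta_{X\to Y}>0$. In particular, if $\#\X\geq3$ and $\#\Y\ge2$, then $\delta_{X\to Y}>0$ for Lebesgue almost all joint distributions.
\end{theorem}
The ANMs themselves form a null set, so Theorem \ref{thm:three} does not yet tell us whether they can be reversed. We treat the two constraints in turn. In both cases the backward coding may use any of the groups $G$.

\subsection{Integer Constraint}
\begin{theorem}\label{thm:integer}
Let $Y=f(X)+N$, $N\independent X$, be an ANM in $\Z$ where $X$ and $N$ have finite support.
\begin{itemize}
\item[(i)] If the sets $c+\supp N$, $c\in f(\X)$, are pairwise disjoint, there is a coded ANM from $Y$ to $X$.
\item[(ii)] Otherwise $\delta_{Y\to X}\geq\beta^2/3$, where $\beta$ is the smallest positive value of $\prob(f(X)=c\,|\,Y=y)$.
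\end{itemize}
\end{theorem}
For a fixed coding, \citet{PJS} characterize reversibility by three conditions. Two of them concern the level sets of $f$ and the distribution of $X$, and the third is the disjointness in (i). Theorem \ref{thm:integer} shows that the third condition alone decides once the coding is free. Its failure gives a gap that is uniform over all codings.

\subsection{Cyclic Constraint}
We call a distribution $n$ on $\Z/\tilde m\Z$ {\it generic} if it is strictly positive and $n(a)n(b)n(c)=n(a')n(b')n(c')$ holds only when $(a',b',c')$ is a permutation of $(a,b,c)$. Almost all distributions are generic.

\begin{theorem}\label{thm:cyclic}
Let $Y=f(X)+N$, $N\independent X$, be an ANM in $\Z/\tilde m\Z$ with $\tilde m\geq3$, generic noise and non-constant $f$.
\begin{itemize}
\item[(i)] If $f(X)$ is uniform on $\Z/\tilde m\Z$, there is a coded ANM from $Y$ to $X$.
\item[(ii)] Otherwise $\delta_{Y\to X}>0$.
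\end{itemize}
\end{theorem}
No genericity is asked of $f$ or of the distribution of $X$. In case (i) the variable $Y$ is uniform. Thus, for generic noise and $\tilde m\ge3$, the identifiability conjecture of \citet[Section 3.2.2]{PJS} holds even if the backward model may recode $X$. For $\tilde m=2$ recoding destroys identifiability, by Theorem \ref{thm:binary}.

\section{Undecidability}
In view of these results one would like a criterion for the existence of a coded ANM. If we only look for a cyclic order of the categories, the problem is finite, although it is hard.

\begin{prop}\label{prop:np}
Deciding whether a rational table satisfies \eqref{eq:coded} for some bijection $\pi:\Z/k\Z\to\Y$ is NP-complete, even for $\#\X=2$.
\end{prop}

For general codings there is no effective criterion at all. Among the joint distributions on $3\times k$ cells with strictly positive rational entries, let $\mathcal I_k$ consist of those with a coded ANM from $X$ to $Y$ in $\Z$. Let $\mathcal C_k$ consist of those with one in some $\Z/M\Z$.

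\begin{theorem}\label{thm:undec}
There is a number $k$ such that no set $\mathcal S$ with
\[
\mathcal I_k\cap\mathcal C_k\ \subset\ \mathcal S\ \subset\ \mathcal I_k\cup\mathcal C_k
\]
is decidable. This remains true if the inputs are promised to satisfy $\delta_{Y\to X}>0$.
\end{theorem}

The theorem covers the integer constraint, the cyclic constraint and their union. By its last sentence, it is also undecidable whether a coded ANM exists from $X$ to $Y$ but not from $Y$ to $X$. Duplicating rows extends it to every $\#\X\geq3$. For the integer constraint and for the union, Theorem \ref{thm:binary} shows that three is the smallest possible number.

We note two consequences. First, neither $\mathcal I_k$ nor $\mathcal C_k$ is described by finitely many polynomial equations and inequalities with rational coefficients, although the size of the table is fixed. Second, the least modulus needed for a table in $\mathcal C_k$ is not bounded by any computable function of the table. Indeed, for given $M$ there are finitely many pairs $(f,\pi)$, and for each of them \eqref{eq:coded} is a linear feasibility problem.

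The proof fixes the likelihood ratios of the $k$ categories so that \eqref{eq:match} enforces the rules of a tiling. Only the frequencies of the categories vary. The tilings consist of finite computations, each of which certifies that its own proportion of ``marked'' cells is at most a certain non-computable number $\omega$. A decision procedure would allow us to compute $\omega$.

\section{A Method for Causal Inference}
Let $\X=\{0,\ldots,d\}$, and let $e_1,\ldots,e_d$ be the unit vectors of $\Z^d$. For each labelling $\xi$ of the box $\{0,\ldots,R-1\}^d$ by elements of $\Y$, introduce variables $\kappa_\xi(u)\geq0$ on the box, and set $\kappa_\xi=0$ outside it. Let $\delta^R_{X\to Y}$ be the minimum of
\begin{equation}\label{eq:lp}
\sum_\xi\sum_{x=1}^d\sum_{u\in\Z^d}\Big|\kappa_\xi(u)P\big(\xi(u)|x\big)-\kappa_\xi(u+e_x)P\big(\xi(u+e_x)|0\big)\Big|
\end{equation}
subject to $\sum_\xi\sum_{u:\xi(u)=y}\kappa_\xi(u)=1$ for all $y$. Products with a vanishing $\kappa_\xi$ are read as zero. This is a linear program.

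\begin{theorem}\label{thm:lp}
We have $\delta_{X\to Y}\le\delta^R_{X\to Y}\le\delta_{X\to Y}+2d/R$. The value $\DM=\delta^R_{X\to Y}$ is attained by an integer coding that uses at most $kR^d$ numbers. If each row changes by at most $\eta$ in $\ell_1$, then $\delta_{X\to Y}$ changes by at most $2d\eta$.
\end{theorem}

This leads to the following rule for an iid sample of size $m$.
\begin{enumerate}
\item Compute $\delta^R$ for the empirical table in both directions, with $R=\lceil\sqrt m\,\rceil$.
\item If exactly one of the two values is below $m^{-1/3}$, infer that direction. Otherwise make no decision.
\end{enumerate}
By Theorem \ref{thm:lp} and the law of the iterated logarithm, both values are almost surely within $o(m^{-1/3})$ of $\delta_{X\to Y}$ and $\delta_{Y\to X}$, respectively. In case (ii) of Theorem \ref{thm:integer} or \ref{thm:cyclic}, the rule therefore returns $X\to Y$ for all large $m$, almost surely. It uses no numerical values of the categories. It is not efficient, since there are $k^{R^d}$ labellings.

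\section{Conclusions and Future Work}
For variables with at least three values, the asymmetry of discrete additive noise models does not in general depend on how the categories are coded. The class of tables that admit such a model in some coding is undecidable, but the least residual dependence is computable to any accuracy.

Our $k$ is very large, and we have not tried to reduce it. It would be interesting to know the smallest $k$ for which Theorem \ref{thm:undec} holds, and to describe $\mathcal I_k$ and $\mathcal C_k$ explicitly for small $k$. Applications would need lower bounds on $\delta_{X\to Y}$ that are cheaper than \eqref{eq:lp}.

\subsection*{Appendix}

\subsubsection*{A~~ Three Lemmas}
\begin{lemma}\label{lem:inter}
Fix $G$ and $f$. For $j=0,\ldots,J-1$ let $\pi_j$, $\kappa_j\ge0$ and $n_j\ge0$ satisfy \eqref{eq:coded}, without normalization. If $\sum_j\sum_{z:\pi_j(z)=y}\kappa_j(z)=1$ for all $y$, there is a coded ANM in $\Z$ (if $G=\Z$) or in $\Z/JM\Z$ (if $G=\Z/M\Z$).
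\end{lemma}
\begin{proof}
Give $\pi$, $\kappa$ and $n$ at the point $Jz+j$ the values of $\pi_j$, $\kappa_j$ and $n_j$ at $z$, and use the function $Jf$. Then \eqref{eq:coded} holds, and summing it over the group shows that $n$ has mass one.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\tilde m\ge3$ and $\chi:\Z^2\to\Z/\tilde m\Z$. Suppose that for every $u$ the pair $\big(\chi(u+e_1)-\chi(u),\,\chi(u+e_2)-\chi(u)\big)$ is $(0,0)$ or $(1,2)$. Then the same alternative holds for all $u$.
\end{lemma}
\begin{proof}
Write the pair as $\tau(u)\cdot(1,2)$ with $\tau(u)\in\{0,1\}$. Comparing the two paths from $u$ to $u+e_1+e_2$ gives
\[
\tau(u)-\tau(u+e_2)\equiv2\big(\tau(u)-\tau(u+e_1)\big)\pmod{\tilde m}.
\]
The two differences both lie in $\{0,1\}$ or both in $\{0,-1\}$. Since $0,1,2$ are distinct modulo $\tilde m$, both vanish.
\end{proof}

The next lemma is the analogue of Section \ref{sec:unfold} for approximate models. Put $r_x(y)=P(y|x)/P(y|0)$ and $\theta_x\xi=\xi(\cdot+e_x)$.
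\begin{lemma}\label{lem:limit}
Let $\delta_{X\to Y}=0$, and let $0,1,2$ name any three strictly positive rows. There is a random labelling $\xi:\Z^2\to\Y$ such that $\xi(0)$ has distribution $P(\cdot|0)$ and
\begin{equation}\label{eq:shift}
\E\big[r_x(\xi(0))\,\psi(\theta_x\xi)\big]=\E\,\psi(\xi),\qquad x=1,2,
\end{equation}
for all bounded measurable $\psi$. Almost surely $\xi$ obeys \eqref{eq:match} at every $u$.
\end{lemma}
\begin{proof}
Take a coding and a function $f$, and define $\varphi$ as in Section \ref{sec:unfold}. For $z\in G$ let $\xi_z(u)=\pi(z+f(0)+\varphi(u))$, and let $\xi=\xi_z$ with $z$ drawn from $n_0$. Then $\xi(0)$ has the required distribution. The two sides of \eqref{eq:shift} are $\sum_zn_x(z)\psi(\xi_z)$ and $\sum_zn_0(z)\psi(\xi_z)$, so they differ by at most $\DM\cdot\sup|\psi|$. Let $\DM\to0$ and pass to a weakly convergent subsequence on the compact space $\Y^{\Z^2}$. The limit satisfies \eqref{eq:shift} for continuous $\psi$, and hence for bounded measurable $\psi$.

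Applying \eqref{eq:shift} twice, in either order, gives
\[
\E\big[r_1(\xi(0))\,r_2(\xi(e_1))\,\psi(\theta_1\theta_2\xi)\big]=\E\,\psi(\xi)=\E\big[r_2(\xi(0))\,r_1(\xi(e_2))\,\psi(\theta_1\theta_2\xi)\big].
\]
As $\theta_1\theta_2$ is invertible, the two weights agree almost surely. This is \eqref{eq:match} at $u=0$. Since $r_x>0$, equation \eqref{eq:shift} shows that the shifts and their inverses preserve null sets, so \eqref{eq:match} holds at all $u$.
\end{proof}

\subsubsection*{B~~ Proofs of Theorems \ref{thm:binary} and \ref{thm:three}}
{\bf Theorem \ref{thm:binary}.} Let $\alpha=P(\cdot|0)$ and $\alpha'=P(\cdot|1)$. If $\alpha=\alpha'$, take $f$ constant. Otherwise take $f(x)=x$, and split $\Y$ into $\Y_+,\Y_0,\Y_-$ according to the sign of $\Delta=\alpha-\alpha'$. For $a\in\Y_+$, $b\in\Y_-$, an integer $l\geq0$ and, if $l>0$, a category $y\in\Y_0$, define
\[
\begin{array}{l|c|c|c}
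 & \pi(z) & n(z) & \kappa(z)\\ \hline
z\le0 & a & (\alpha'(a)/\alpha(a))^{-z} & n(z)/\alpha(a)\\
0<z\le l & y & 1 & 1/\alpha(y)\\
z>l & b & (\alpha(b)/\alpha'(b))^{z-l} & n(z-1)/\alpha'(b)
\end{array}
\]
with $0^0=1$. This solves \eqref{eq:coded}. The sums of $\kappa$ over the fibres of $a$, $y$ and $b$ are $1/|\Delta(a)|$, $l/\alpha(y)$ and $1/|\Delta(b)|$.

Let $D=\sum_{a\in\Y_+}|\Delta(a)|=\sum_{b\in\Y_-}|\Delta(b)|$. For each pair $(a,b)$ take the solution with $l=0$, multiplied by $\lambda_{ab}=|\Delta(a)\Delta(b)|/D$. Every category in $\Y_+\cup\Y_-$ then has total weight one. Now fix one pair $(a,b)$ and $l\geq1/\lambda_{ab}$. For each $y\in\Y_0$, move the amount $\alpha(y)/l$ of the coefficient $\lambda_{ab}$ to the solution with parameters $a,b,l,y$. This gives $y$ total weight one and changes no other total. Lemma \ref{lem:inter} completes the proof. \hfill$\square$

\medskip\noindent
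{\bf Theorem \ref{thm:three}.} Suppose $\delta_{X\to Y}=0$. The labelling of Lemma \ref{lem:limit} is then almost surely constant, and it equals $y$ with probability $P(y|0)>0$. Taking the indicator of this event as $\psi$ gives $r_1(y)=r_2(y)=1$ for every $y$. So the three rows are equal, which is a contradiction.

Rule \eqref{eq:match} is unchanged if conditional probabilities are replaced by joint ones. Unless $a=b=c$, its two sides are different monomials of degree three, so it defines a null subset of the simplex. \hfill$\square$

\subsubsection*{C~~ Proofs of Theorems \ref{thm:integer} and \ref{thm:cyclic}}
Write $C=f(X)$. In both theorems $X\independent Y\,|\,C$.

\medskip\noindent
{\bf Part (i) of both theorems.} There is an ANM $C=g(Y)+\tilde N$. In Theorem \ref{thm:integer}, $C$ is a function of $Y$. In Theorem \ref{thm:cyclic}, $C=Y-N$, and $N\independent Y$ because $C$ is uniform.

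Let $U=(U_c)_{c\in f(\X)}$ have independent components, with $U_c$ distributed like $X$ given $C=c$. Number the possible values of $U$ by $0,\ldots,J-1$. Code $x$ by $Jf(x)+U$, where $U$ is drawn conditionally on $U_{f(x)}=x$. This is a coding of $X$, in $\Z$ or in $\Z/J\tilde m\Z$. Given $C=c$ and $Y$, the variable $X$ has the distribution of $U_c$, so the resulting $U$ is independent of $(C,Y)$. Thus $Z=Jg(Y)+(J\tilde N+U)$ is an ANM.

\medskip\noindent
{\bf Theorem \ref{thm:integer}(ii).} Let $a$ be the largest value of $f$ for which $a+\supp N$ meets another set $c+\supp N$. Then $c<a$. Choose $y_1$ in the intersection, and put $y_0=a+\max\supp N$ and $y_2=c+\min\supp N$. Given $Y=y_0$, only $C=a$ is possible, by the maximality of $a$. Given $Y=y_1$, both $a$ and $c$ are possible. Given $Y=y_2$, the value $c$ is possible and $a$ is not.

Take a coding $Z$ of $X$ and a function $g$, and let $\varepsilon$ be their value of $\DM$. Write $g_i=g(y_i)$. Let $\nu_i$ be the distribution of $Z$ given $Y=y_i$, and $\mu$ that of $Z$ given $C=c$. Since $Z\independent Y\,|\,C$,
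\[
\nu_1\geq\beta\nu_0,\qquad \nu_1\ge\beta\mu,\qquad\nu_2\geq\beta\mu .
\]
Moreover $\nu_j(A+g_j-g_i)\geq\nu_i(A)-\varepsilon$ for all $A\subset G$ and all $i,j$. The set $E=\{z:f(\pi(z))=a\}$ satisfies $\nu_0(E)=1$ and $\nu_2(E)=0$. Put $E'=E+g_1-g_0$ and $E''=E+g_1-g_2$.

We have $\nu_1(E')\geq1-\varepsilon$, hence $\beta\mu(G\setminus E')\le\varepsilon$, hence $\nu_2(E')\geq\beta-\varepsilon$. It follows in turn that
\[
\nu_0(E'')\geq\beta-2\varepsilon,\qquad\nu_1(E'')\geq\beta^2-2\varepsilon,\qquad 0=\nu_2(E)\geq\beta^2-3\varepsilon .
\]

\medskip\noindent
{\bf Theorem \ref{thm:cyclic}(ii).} Suppose $\delta_{Y\to X}=0$, and let $q$ be the distribution of $Y$. Apply Lemma \ref{lem:limit} to the backward table, with the rows $Y=0,-1,-2$ in the roles of $0,1,2$. We obtain a random labelling $\xi$ by values of $X$, and we put $\chi=f\circ\xi$. For $a=\chi(u)$, $b=\chi(u+e_1)$ and $c=\chi(u+e_2)$ the matching rule becomes
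\[
n(-a-1)\,n(-b-2)\,n(-c)=n(-a-2)\,n(-b)\,n(-c-1).
\]
Hence $(a+1,b+2,c)$ is a permutation of $(a+2,b,c+1)$. The two triples differ in each position, so the permutation is one of the two $3$-cycles. These give $a=b=c$ and $(b,c)=(a+1,a+2)$. By Lemma \ref{lem:rigid}, almost surely either $\chi$ is constant or the second alternative holds everywhere. Let $A$ be the latter event, which is shift invariant.

If $\chi\equiv a$ has positive probability, then \eqref{eq:shift} for the indicator of this event yields
\begin{equation}\label{eq:const}
\frac{n(-a-1)}{n(-a)}=\frac{q(-1)}{q(0)} .
\end{equation}
By genericity this holds for at most one $a$. As $\chi(0)$ takes at least two values with positive probability, $\prob(A)>0$.

Put $\rho(c)=\prob(A,\,\chi(0)=c)/n(-c)$. Equation \eqref{eq:shift} with $x=1$, for the indicator of $A\cap\{\chi(0)=c+1\}$, gives
\[
\rho(c)\,\frac{q(0)}{q(-1)}=\rho(c+1).
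\]
Summing over $c$ shows that $q(0)=q(-1)$, so $\rho$ is constant. A generic $n$ is injective, so \eqref{eq:const} now fails for every $a$, and $\prob(A)=1$. Therefore $\rho(c)=\prob(C=c\,|\,Y=0)/n(-c)=\prob(C=c)/q(0)$, and $C$ is uniform. \hfill$\square$

\subsubsection*{D~~ Proof of Proposition \ref{prop:np}}
Membership in NP is clear. It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles \citep{Colbourn}. Given such a graph, add a disjoint triangle and orient all edges cyclically between the three classes. We may assume that each vertex has equal in-degree and out-degree, since otherwise there is no partition.

Name the vertices by distinct positive integers and let $\Y$ be the set of edges. Let $P(y|0)$ be proportional to the head of $y$ and $P(y|1)$ to its tail. The two normalizing constants agree. With $D=f(1)-f(0)$, equation \eqref{eq:coded} says that $\pi(z)$ starts where $\pi(z-D)$ ends. The cosets of the subgroup generated by $D$ thus partition the edges into closed trails of equal length, and the added triangle forces this length to be three. Conversely, a partition into triangles gives a solution with $D=k/3$. \hfill$\square$

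\subsubsection*{E~~ Proof of Theorem \ref{thm:undec}}
Let $\mathcal H\subset\{1,2,\ldots\}$ be recursively enumerable and undecidable, and put $\omega=\sum_{e\in\mathcal H}4^{-e}\in(0,1/3]$. Approximations to $\omega$ reveal its digits, so no algorithm approximates $\omega$ to arbitrary prescribed accuracy.

We use the theorem of \citet{Berger} that some finite set of Wang tiles admits a tiling of the plane, but no periodic one. Combining such tiles with finite computations is an idea of \citet{GK}. Step 5 is an elementary case of the reduction of optimization to membership for convex sets \citep{GLS}.

\medskip\noindent
{\bf Step 1: Local rules.} Given a finite alphabet and a list of allowed $3\times3$ blocks, call a map $s$ from $\Z^2$ to the alphabet {\it valid} if all its $3\times3$ blocks are allowed.

\begin{lemma}\label{lem:rules}
There are a finite alphabet with a blank letter, a set of non-blank letters called marked, and a list of allowed blocks with the following properties.
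\begin{itemize}
\item[(a)] In a valid $s$, each connected component of non-blank cells is a rectangle, that is, a product of two intervals. It is finite or contains a quadrant. If $s$ has a horizontal and a vertical period, it is finite.
\item[(b)] In every finite rectangle the proportion of marked cells is at most $\omega$.
\item[(c)] There is a sequence of valid maps, each with a single finite rectangle, such that both side lengths tend to infinity and the proportion of marked cells tends to $\omega$. The marked cells form an initial block of columns.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a Turing machine that accepts exactly $\mathcal H$. Let $\omega_B$ be the sum of $4^{-e}$ over those $e\le B$ that it accepts within $B$ steps. Then $\omega_B$ increases to $\omega$. The language of all words $1^a0^{B-a}$ with $a\le B\omega_B$ is decidable in linear space. It is therefore decided by a deterministic one-tape machine $\mathcal M$ that never leaves its input cells, the first and last of which are flagged. Choose an integer $\Gamma\geq2$ such that $\mathcal M$ halts in fewer than $\Gamma^B$ steps on all inputs of length $B$.

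Forbid all $2\times2$ blocks with exactly three non-blank cells, or with exactly two that lie on a diagonal. Vertically adjacent maximal horizontal runs of non-blank cells then coincide. So the components are rectangles, and they do not touch, even diagonally. A cell can see from its neighbours on which borders of its rectangle it lies. Non-blank letters carry four tracks.
\begin{enumerate}
\item The usual tableau of $\mathcal M$. Each cell stores an input bit, which is constant along columns. The bottom row is the initial configuration for these bits. Each further row is the successor of the row below, where halting configurations are repeated. The top row is accepting. A letter is marked if its input bit is $1$.
\item A digit in base $\Gamma$ and a carry bit. They enforce that each row, read as a number, exceeds the row below by one. A carry enters at the right border and must not leave at the left border.
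\item The same counter with rows and columns exchanged.
\item A tile from Berger's set, which matches the tiles of adjacent non-blank cells.
\end{enumerate}
All these are conditions on $3\times3$ blocks.

By tracks 2 and 3, a rectangle with one finite side is finite. If $s$ is periodic in both directions and contains a non-blank quadrant, then it has no blank cell, and track 4 is a periodic tiling. This is impossible, which proves (a). Track 1 gives (b). For (c), take width $B$, height $\Gamma^B$ and $a=\lfloor B\omega_B\rfloor$. Start both counters at zero, and fill track 4 with a part of a tiling of the plane.
\end{proof}

\noindent
{\bf Step 2: The tables.} A {\it symbol} is a pair of an allowed block and a {\it colour} in $\Z/3\Z=\{0,1,2\}$. Assign distinct odd primes $w(\sigma)$ to the symbols, such that $w(\sigma')>4w(\sigma)$ whenever $\sigma'$ has a larger colour than $\sigma$.

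A {\it landscape} is a valid $s$ together with a function $\ell:\Z^2\to\Z$ that changes by at most one between horizontally or vertically adjacent cells and is constant on each rectangle. Its symbol $\sigma(u)$ at $u=(i,j)$ consists of the block of $s$ centred at $u$ and the colour $i+2j$. Its {\it tile} at $u$ is
\[
t(u)=\big(\sigma(u),\ \sigma(u+e_1),\ \sigma(u+e_2),\ \ell(u+e_1)-\ell(u),\ \ell(u+e_2)-\ell(u)\big).
\]
A {\it hill} is a landscape with finitely many non-blank cells and with $\ell(u)\le K-\|u\|_1$ for some $K$.

Let $\Y$ be the finite set of tiles that occur in hills, and let $k=\#\Y$. Write a tile as $t=(t_0,t_1,t_2,\epsilon_1,\epsilon_2)$ and put $\epsilon_0=0$. Its colour is that of $t_0$, and it is marked if the centre of $t_0$ is marked. Define
\[
\gamma_t(x)=w(t_x)\,2^{\epsilon_x},\qquad x=0,1,2 .
\]
In every landscape
\begin{equation}\label{eq:height}
2^{\ell(u)}\,\gamma_{t(u)}(x)=2^{\ell(u+e_x)}\,w\big(\sigma(u+e_x)\big).
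\end{equation}
The {\it vector} of a hill is $F=\sum_u2^{\ell(u)}\mathbf 1_{t(u)}\in\R^\Y$, where $\mathbf 1_t$ is the unit vector of $t$. Let $V$ be the linear span of all hill vectors. Summing \eqref{eq:height} over $u$ shows that $S(v)=\sum_tv_t\gamma_t(x)$ does not depend on $x$ when $v\in V$. For strictly positive $v\in V$, let $X$ be uniform on $\{0,1,2\}$ and define
\[
P_v(t|x)=\frac{v_t\,\gamma_t(x)}{S(v)},\qquad \mu(v)=\frac{\sum_{t\text{ marked}}v_t}{\sum_tv_t}.
\]

Every $P_v$ has $\delta_{Y\to X}>0$. To see this, take a large rectangle from Lemma \ref{lem:rules}(c), and let $\ell$ be minus the $\|\cdot\|_1$-distance to it. This hill contains tiles $t,t',t''$ whose three centres are all blank, all marked, and all non-blank and unmarked, respectively. Their nine symbols are distinct, so the corresponding backward rows are different. Their matching rule is
\[
\gamma_{t'}(a)\gamma_{t''}(b)\gamma_t(c)=\gamma_{t''}(a)\gamma_t(b)\gamma_{t'}(c).
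\]
By unique factorization it forces $a=b=c$, and Theorem \ref{thm:three} applies.

\medskip\noindent
{\bf Step 3: If $P_v$ has a coded ANM from $X$ to $Y$, then $\mu(v)\le\omega$.}
Unfold the coding from any $z_0$ with $\kappa(z_0)>0$, as in Section \ref{sec:unfold}. For the tiles $a,b,c$ at $u,u+e_1,u+e_2$, the factors $v_a,v_b,v_c$ cancel in \eqref{eq:match}. Comparing odd parts gives
\[
w(a_1)\,w(b_2)\,w(c_0)=w(a_2)\,w(b_0)\,w(c_1).
\]
The three symbols of a tile have different colours. By unique factorization only two cases remain:
\[
\text{(A)}\quad a_1=b_0,\ \ b_2=c_1,\ \ c_0=a_2;\qquad\qquad
\text{(B)}\quad a_1=c_1,\ \ b_2=a_2,\ \ c_0=b_0 .
\]
The colours of $b$ and $c$ exceed that of $a$ by $(1,2)$ in case (A) and by $(0,0)$ in case (B). By Lemma \ref{lem:rigid} the same case holds everywhere. In case (B) all tiles have the same colour. By \eqref{eq:unfold} and the choice of the primes, $h(u+e_1)/h(u)$ is then always above $2$ or always below $1/2$. This contradicts $0<h\le1$.

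So (A) holds everywhere. With $\sigma(u)=\xi(u)_0$, the symbols of $\xi(u)$ are $\sigma(u),\sigma(u+e_1),\sigma(u+e_2)$. Every tile occurs in a hill, so the blocks of adjacent symbols agree on their overlap. Hence they are the blocks of a valid map $s$, which is invariant under $\ker\varphi$.

Put $\rho(z)=\kappa(z)v_{\pi(z)}$. The sum of $\rho$ over $\pi^{-1}(t)$ is $v_t$, so $\rho$ is summable on $G$. By \eqref{eq:unfold},
\[
\rho\big(z_0+\varphi(u)\big)=S(v)\,h(u)/w(\sigma(u)),
\]
and this positive quantity is multiplied by $2^{\epsilon_x}$ on passing from $u$ to $u+e_x$. Here $\epsilon_x$ is the entry of the tile $\xi(u)$, and it vanishes if both cells are non-blank. Thus $\rho$ is a positive constant on the image in $G$ of each rectangle of $s$, and this image is finite.

If a rectangle contained a quadrant, $\varphi(e_1)$ and $\varphi(e_2)$ would therefore have finite order. Then $s$ would be periodic in both directions, contrary to Lemma \ref{lem:rules}(a). So all rectangles are finite. A non-zero element of $\ker\varphi$ moves a finite rectangle to a different one. Hence the rectangles map injectively into $G$, and any two images are equal or disjoint. By Lemma \ref{lem:rules}(b), marked tiles carry at most the fraction $\omega$ of the $\rho$-mass of the coset $z_0+\varphi(\Z^2)$. Summing over all cosets of positive mass gives $\mu(v)\le\omega$.

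\medskip\noindent
{\bf Step 4: Codings from hills.} {\it Let $F_1,\ldots,F_J$ be hill vectors that span $V$, and let $v$ be a combination of them with strictly positive coefficients. Then $P_v$ has a coded ANM from $X$ to $Y$ in $\Z$, and also one in some $\Z/M\Z$.}

The vector $v$ is strictly positive, because every tile occurs in a hill and the $F_j$ span $V$. For $R\equiv2\pmod 3$ let $\varphi_R(i,j)=i+Rj$, viewed as a map onto $G=\Z$ or onto $G=\Z/3R^2\Z$. In both cases its kernel $L_R$ consists of points of colour $0$, and its non-zero points have maximum norm at least $R$. We first wrap a single hill $(s,\ell)$, with vector $F$, around $G$.

Let $\Lambda$ be a non-empty set of points of colour $0$. Let $s_\Lambda$ be the superposition of the translates of $s$ by the points of $\Lambda$, and put
\[
\ell_\Lambda(u)=\max_{\lambda\in\Lambda}\ell(u-\lambda).
\]
Suppose the points of $\Lambda$ are far enough apart, in terms of the hill only. Then no $3\times3$ block meets the non-blank cells of two translates, and on the non-blank cells of the translate by $\lambda$ the maximum is attained at $\lambda$. So $(s_\Lambda,\ell_\Lambda)$ is a landscape, and it is a hill if $\Lambda$ is finite. Each of its tiles $t_\Lambda(u)$ is already produced by a finite subset of $\Lambda$, and thus lies in $\Y$. We consider only such sets $\Lambda$.

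Say that $u$ {\it belongs to} the lexicographically smallest $\lambda$ that attains the maximum. For $0\in\Lambda$ define
\[
\Phi(\Lambda)=\sum_{u\text{ belongs to }0}2^{\ell(u)}\,\mathbf 1_{t_\Lambda(u)} .
\]
We have $\ell_\Lambda\geq\ell$ and $\ell(u-\lambda)\le K-\|u-\lambda\|_1$. So the contribution of a given $u$ depends only on the part of $\Lambda$ in a ball whose radius is determined by $u$ and the hill. Since $\sum_u2^{\ell(u)}<\infty$, the map $\Phi$ is bounded, and $\Phi(\Lambda)-\Phi(\Lambda')$ is uniformly small when $\Lambda$ and $\Lambda'$ agree on a large ball around $0$. This has two consequences.
\begin{itemize}
\item $\Phi(L_R)\to\Phi(\{0\})=F$ as $R\to\infty$.
\item $\Phi(L_R)\in V$ for all large $R$. Indeed, for finite $\Lambda$ the hill $(s_\Lambda,\ell_\Lambda)$ has the vector $\sum_{\lambda\in\Lambda}\Phi(\Lambda-\lambda)$. Let $\Lambda$ run through growing boxes in $L_R$, with respect to a basis of $L_R$. After division by $\#\Lambda$ these vectors converge to $\Phi(L_R)$, and $V$ is closed.
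\end{itemize}

Apply this to the $J$ given hills. The linear maps $\R^J\to V$, $\alpha\mapsto\sum_j\alpha_j\Phi_j(L_R)$, converge to the surjective map $\alpha\mapsto\sum_j\alpha_jF_j$. For large $R$ we can therefore write $v=\sum_j\alpha_j\Phi_j(L_R)$ with all $\alpha_j>0$.

For $\Lambda=L_R$ the $j$th landscape is $L_R$-periodic, and the cells belonging to $0$ represent each element of $G$ exactly once. Denote its height, symbols and tiles by $\ell^j$, $\sigma^j$ and $t^j$. Put $f(x)=-\varphi_R(e_x)$ and, for $z=\varphi_R(u)$,
\[
\pi_j(z)=t^j(u),\qquad\kappa_j(z)=\frac{\alpha_j\,2^{\ell^j(u)}}{v_{t^j(u)}},\qquad n_j(z)=\frac{\alpha_j\,2^{\ell^j(u)}\,w(\sigma^j(u))}{S(v)} .
\]
By \eqref{eq:height} these maps satisfy \eqref{eq:coded}. The total weight of the tile $t$ is $\sum_j\alpha_j\Phi_j(L_R)_t/v_t=1$. Lemma \ref{lem:inter} now proves the claim.

For finite $G$ the vectors $\Phi_j(L_R)$ are rational, and for large $R$ they span $V$. Hence $V$ has a rational basis.

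\medskip\noindent
{\bf Step 5: Computing $\omega$.} Let $Q$ be the convex hull of the hill vectors, each normalized to have sum one. Its affine hull is $V_1=\{v\in V:\sum_tv_t=1\}$, and $\mu$ is affine on $V_1$. A point in the relative interior of $Q$ is a proper convex combination of another point of $Q$ and the barycentre of a finite spanning family of normalized hill vectors. So Step 4 applies to it.

Take a $B\times H$ rectangle from Lemma \ref{lem:rules}(c), with $\ell$ equal to minus the $\|\cdot\|_1$-distance to it. This hill has total weight $(B+2)(H+2)$, and each cell of the rectangle has weight one. Hence $\sup_Q\mu\geq\omega$.

Fix rational affine coordinates on $V_1$, and a closed axis-parallel cube $Q_0$ of rational side length $\eta$ in the relative interior of $Q$. These finitely many data, and the numbers $\gamma_t(x)$, can be built into an algorithm.

Suppose that $\mathcal S$ is decidable. Given an integer $j\geq1$, list the strictly positive vectors $v$ of the grid with mesh $\eta/j$ in $V_1$. There are finitely many, and their tables $P_v$ are rational. Compute the largest value $\mu_j$ of $\mu(v)$ among those with $P_v\in\mathcal S$. Step 3 gives $\mu_j\le\omega$.

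For any $q\in Q$, the set $(1-1/j)\,q+(1/j)\,Q_0$ is a cube of side $\eta/j$ in the relative interior of $Q$. It contains a grid point $v$. Then $P_v\in\mathcal I_k\cap\mathcal C_k\subset\mathcal S$ by Step 4, and $\mu(v)\geq(1-1/j)\mu(q)$. Taking the supremum over $q$ gives
\[
(1-1/j)\,\omega\ \le\ \mu_j\ \le\ \omega .
\]
We have computed $\omega$ to accuracy $1/j$, which is a contradiction. All tables that were queried satisfy $\delta_{Y\to X}>0$ by Step 2, which proves the last sentence of the theorem. \hfill$\square$

\subsubsection*{F~~ Proof of Theorem \ref{thm:lp}}
Given a coding and $f$, let $\varphi:\Z^d\to G$ be the homomorphism with $\varphi(e_x)=f(0)-f(x)$. Then
\begin{equation}\label{eq:dm}
\|n_x-n_0\|_1=\sum_z\Big|\kappa(z)P\big(\pi(z)|x\big)-\kappa\big(z+\varphi(e_x)\big)P\big(\pi(z+\varphi(e_x))|0\big)\Big| .
\end{equation}
For each $z\in G$ consider the box with labels $\pi(z+\varphi(u))$ and weights $R^{-d}\kappa(z+\varphi(u))$. Together these boxes give every category total weight one. Fix $x$ and sum their costs in \eqref{eq:lp} over $z$. At most $R^d$ pairs $(u,u+e_x)$ lie inside the box, and each contributes $R^{-d}\|n_x-n_0\|_1$. Exactly $2R^{d-1}$ pairs cross its boundary, and each contributes $R^{-d}$. Adding the weights of boxes with equal labels does not increase the cost. Hence $\delta^R_{X\to Y}\le\DM+2d/R$.

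Conversely, take an optimal solution of \eqref{eq:lp} and rescale each $\kappa_\xi$ by a non-negative factor. Optimizing over the factors is a linear program with $k$ equality constraints, so some optimal solution uses at most $k$ labellings. The map $\varphi(u)=\sum_xu_x(R+2)^{x-1}$ is injective on $\{-1,\ldots,R\}^d$. Use it to transfer each of these boxes to $\Z$, put $f(0)=0$ and $f(x)=-\varphi(e_x)$, and interleave the results as in Lemma \ref{lem:inter}. By \eqref{eq:dm} this coding has $\DM=\delta^R_{X\to Y}$, and it uses at most $kR^d$ numbers.

Finally, for a fixed coding and a fixed $f$, the change of $n_x$ in $\ell_1$ equals that of the row $P(\cdot|x)$. So $\DM$ changes by at most $2d\eta$, and so does its infimum. \hfill$\square$

\begin{thebibliography}{99}
\bibitem[Awan and Vadhan(2023)]{AV} J.~Awan and S.~Vadhan. Canonical noise distributions and private hypothesis tests. {\it Annals of Statistics}, 51, 2023. arXiv:2108.04303.
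\bibitem[Berger(1966)]{Berger} R.~Berger. The undecidability of the domino problem. {\it Memoirs of the American Mathematical Society}, 66, 1966.
\bibitem[Blackwell(1953)]{Blackwell} D.~Blackwell. Equivalent comparisons of experiments. {\it Annals of Mathematical Statistics}, 24, 1953.
\bibitem[Colbourn(1984)]{Colbourn} C.~J. Colbourn. The complexity of completing partial Latin squares. {\it Discrete Applied Mathematics}, 8, 1984.
\bibitem[Figueiredo and Oliveira(2023)]{FO} M.~A.~T. Figueiredo and C.~A. Oliveira. Distinguishing cause from effect on categorical data: the uniform channel model. In {\it CLeaR}, 2023. arXiv:2303.08572.
\bibitem[Goldstein et~al.(2017)]{GKLS} S.~Goldstein, T.~Kuna, J.~L. Lebowitz and E.~R. Speer. Translation invariant extensions of finite volume measures. {\it Journal of Statistical Physics}, 166, 2017.
\bibitem[Gr\"otschel et~al.(1988)]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\it Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
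\bibitem[Gurevich and Koryakov(1972)]{GK} Yu.~Sh. Gurevich and I.~O. Koryakov. Remarks on Berger's paper on the domino problem. {\it Siberian Mathematical Journal}, 13, 1972.
\bibitem[Hoyer et~al.(2009)]{Hoyer} P.~O. Hoyer, D.~Janzing, J.~Mooij, J.~Peters and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. In {\it NIPS 21}, 2009.
\bibitem[Ni(2022)]{Ni} Y.~Ni. Bivariate causal discovery for categorical data via classification with optimal label permutation. In {\it NeurIPS}, 2022. arXiv:2209.08579.
\bibitem[Peters et~al.(2009)]{PJS} J.~Peters, D.~Janzing and B.~Sch\"olkopf. Causal inference on discrete data using additive noise models. arXiv:0911.0280, 2009.
\bibitem[Pivato(2001)]{Pivato} M.~Pivato. Building a stationary stochastic process from a finite-dimensional marginal. {\it Canadian Journal of Mathematics}, 53, 2001.
\bibitem[Suzuki et~al.(2014)]{Suzuki} J.~Suzuki, T.~Inazumi, T.~Washio and S.~Shimizu. Identifiability of an integer modular acyclic additive noise model and its causal structure discovery. arXiv:1401.5625, 2014.
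\bibitem[Wang and Navascu\'es(2018)]{WN} Z.~Wang and M.~Navascu\'es. Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. {\it Proceedings of the Royal Society A}, 474, 2018. arXiv:1703.05640.
\bibitem[Zhang and Hyv\"arinen(2009)]{Zhang} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the post-nonlinear causal model. In {\it UAI}, 2009.
\end{thebibliography}

\end{document}
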